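# The Critical Pretest Threshold and the Excess Length of the Adaptive Confidence Interval in Two-Stage Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive confidence interval (ACI) of Laber, Lizotte, Qian, Pelham and Murphy pretests each patient for a second stage treatment effect and then bootstraps bounds on the error of Q-learning. Its theory holds the number $d$ of tailoring variables fixed and lets the pretest threshold $\lambda_n$ diverge arbitrarily slowly. We find the limits of this method for two stages of binary treatment. For dimensions of size $n^{o(1)}$, thresholds between $1$ and $\sqrt n$, and under boundedness and eigenvalue conditions, the critical threshold is $\log d-3\log\log d$. If $\lambda_n$ exceeds this value by a diverging amount, the ACI is asymptotically valid for every configuration of treatment effects. If $\lambda_n$ falls short by a diverging amount, coverage tends to zero in a trial whose outcomes are pure noise. We also compare the ACI with the shortest valid interval in a Gaussian limit experiment with known design. The largest ratio of their lengths has exact order $d^{1/4}$ for contrasts with nonnegative weights and $d^{1/2}$ for general contrasts. Bounding the error of a different estimator cannot remove this excess.

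## 1 Introduction

A dynamic treatment regime recommends a treatment at each stage of care from what is then known about the patient. Regimes are commonly estimated from sequentially randomized trials by Q-learning, which fits one regression per stage and passes the maximized fit backward. The maximization makes the first stage coefficients nonregular when some patients do equally well on both second stage treatments (Robins 2004; Hirano and Porter 2012). The ordinary bootstrap is then inconsistent (see Fang and Santos 2019).

Laber et al. (2011) proposed the adaptive confidence interval (ACI) for this problem. A pretest with threshold $\lambda_n$ identifies patients who may be tied. Their contribution to the estimation error is replaced by upper and lower bounds, and the bounds are bootstrapped. The authors prove validity in fixed dimension when $\lambda_n\to\infty$ and $\lambda_n=o(n)$, and they use $\lambda_n=\log\log n$. They also conjecture that the conservatism of the ACI under a null second stage effect cannot be reduced without a loss elsewhere. Two questions follow: "How small may the threshold be?" and "How much longer than necessary can the interval be?" We answer both in terms of the number $d$ of second stage tailoring variables.

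Under the conditions of Section 2, coverage is governed by
$$\kappa_n=d\,e^{-\lambda_n}\lambda_n^{-3}.$$
The ACI is valid when $\kappa_n\to0$, and its coverage can tend to zero when $\kappa_n\to\infty$. The critical threshold is about half of the Bonferroni value $2\log d$. At this threshold the pretest makes many false rejections, and the proof of validity rests on cancelling their leading effect.

Other approaches to this nonregularity use thresholding or penalization (Chakraborty et al. 2010; Song et al. 2015) or the $m$-out-of-$n$ bootstrap (Chakraborty et al. 2013). Zhu et al. (2019) and Cheng et al. (2026) treat many covariates through sparse penalized fits. The closest work on the choice of a pretest threshold concerns moment inequalities. Andrews and Soares (2010) let the threshold diverge, Andrews and Barwick (2012) fix it and correct the critical value, and Chernozhukov et al. (2019) select among many inequalities by simultaneous error control. Those results concern different statistics. We know of no earlier analysis of the ACI in growing dimension.

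For length, the closest results concern functionals of a normal mean. The rate of Cai and Low (2011) for the $\ell_1$ norm shows that a factor of order $\sqrt{\log d}$ can be saved when patients fall into $d$ equally weighted categories. The $d^{1/4}$ rate for the Euclidean norm is classical (Li 1989; Ingster and Suslina 2003), and Kong et al. (2020) use the same phenomenon to estimate optimal values with Gaussian covariates. We show, in the limit experiment, that no design with nonnegative weights permits a saving of larger order than $d^{1/4}$. Treatment contrasts permit $d^{1/2}$ and no more.

Section 2 gives the results on coverage and Section 3 those on length. Section 4 is a discussion. Proofs are in the Supplement.

## 2 Binary treatments with many tailoring variables

We observe $n$ independent trajectories from a distribution $P$, with empirical measure $\mathbb P_n$. At stage $t=1,2$ the treatment is $A_t\in\{-1,1\}$, the outcome is $Y_t$, and the vector of regressors is $B_t$. At the second stage $B_2=(H_0^\top,A_2H^\top)^\top$, where $H\in\mathbb R^d$ holds the tailoring variables. Q-learning has two steps.

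1. Regress $Y_2$ on $B_2$ to obtain $\hat\beta_2=(\hat\beta_{2,0},\hat\beta_{2,1})$.
2. Regress $Y_1+H_0^\top\hat\beta_{2,0}+|H^\top\hat\beta_{2,1}|$ on $B_1$ to obtain $\hat\beta_1$.

The same steps under $P$ define $\beta_2^*,\beta_1^*$ and population residuals $e_2,e_1$. The target is $c^\top\beta_1^*$. We use the contrast coding of Laber et al. (2011, Section 4), so absolute values take the place of positive parts.

Let $\Sigma_t=PB_tB_t^\top$ and define the weight $w=c^\top\Sigma_1^{-1}B_1$, with sample version $\hat w$. Put
$$\gamma=\sqrt n\beta^*_{2,1},\qquad \mathbb V_n=\sqrt n(\hat\beta_{2,1}-\beta^*_{2,1}),\qquad \mathbb W_n=\sqrt n\,\mathbb P_n\hat w\{e_1+H_0^\top(\hat\beta_{2,0}-\beta^*_{2,0})\},$$
and $D_h(g,v)=|h^\top(g+v)|-|h^\top g|$. The estimation error is
$$R_n=\sqrt n\,c^\top(\hat\beta_1-\beta_1^*)=\mathbb W_n+\mathbb P_n\hat wD_H(\gamma,\mathbb V_n).$$

The pretest statistic is $\hat T(h)=n(h^\top\hat\beta_{2,1})^2/h^\top\hat\Gamma h$, where $\hat\Gamma$ is the plug-in sandwich estimator of the covariance of $\mathbb V_n$. The upper bound on $R_n$ is
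$$\mathcal U=\mathbb W_n+\mathbb P_n\hat wD_H(\gamma,\mathbb V_n)1_{\hat T(H)>\lambda_n}+\sup_{g\in\mathbb R^d}\mathbb P_n\hat wD_H(g,\mathbb V_n)1_{\hat T(H)\le\lambda_n}.\tag{1}$$
The lower bound $\mathcal L$ uses the infimum. Patients with $H=0$ contribute nothing to the last two terms.

The bootstrap versions $\mathcal U^{(b)},\mathcal L^{(b)}$ replace $(P,\mathbb P_n)$ by $(\mathbb P_n,\mathbb P_n^{(b)})$ throughout. In particular the pretest is repeated in each bootstrap sample, as in equation (11) of the supplement to Laber et al. (2011). Fix $\alpha\in(0,1/2)$. Let $\hat u$ be the bootstrap $1-\alpha/2$ quantile of $\mathcal U^{(b)}$ and $\hat l$ the bootstrap $\alpha/2$ quantile of $\mathcal L^{(b)}$. The ACI is
$$[\,c^\top\hat\beta_1-\hat u/\sqrt n,\ c^\top\hat\beta_1-\hat l/\sqrt n\,].$$

Partition $\Sigma_2^{-1}B_2e_2$ as $(\psi_0,\psi_1)$, conformably with $\beta_2$. Set $\psi_W=we_1+(PwH_0)^\top\psi_0$, and let $\Omega$ be the covariance matrix of $\psi=(\psi_W,\psi_1)$. We allow $P$, $c$ and all dimensions to depend on $n$, subject to the following conditions.

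**(A1)** A sequence $K_n=n^{o(1)}$ bounds $\|c\|$, $\dim B_t$, $\|\Sigma_t^{-1}\|$ and, almost surely, $\|B_t\|$ and $|Y_t|$, for $t=1,2$.

**(A2)** For a constant $M$, we have $Pw^2\le M$ and $\|PHH^\top\|\le M$, and the eigenvalues of $\Omega$ lie in $[1/M,M]$.

**(A3)** $1\le\lambda_n\le\sqrt n$.

The working models need not be correct. Treatment effects may be zero or may approach zero at any rate.

**Theorem 2.1** (Validity above the threshold). *Assume (A1)–(A3). If $\kappa_n\to0$, then the limit inferior of the coverage probability of the ACI is at least $1-\alpha$.*

To see that the condition is sharp, consider the following *null trial*. Let $A_1,A_2,Y_1,Y_2$ be independent and uniform on $\{-1,1\}$, and let $J$ be an independent covariate, uniform on $\{1,\dots,d\}$. With $\mathbf e_j$ the $j$th coordinate vector, take
$$B_1=H_0=(1,A_1)^\top,\qquad H=\sqrt{2d}\,\mathbf e_J1_{A_1=1},\qquad c=(0,1)^\top .$$
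Thus the second treatment is tailored to $J$ in one first stage arm. Both working models are correct. The target is the first stage treatment effect, which is zero.

**Theorem 2.2** (Failure below the threshold). *Let $d\to\infty$ with $d=n^{o(1)}$. The null trial satisfies (A1) and (A2). If (A3) holds and $\kappa_n\to\kappa\in[0,\infty]$, the coverage probability of the ACI converges to*
$$\Phi\left(z_{1-\alpha/2}-4\sqrt{\frac{\kappa}{5\pi^2-2\pi}}\right),$$
*where $z_p=\Phi^{-1}(p)$. When $\kappa=\infty$, the ACI lies strictly to the right of zero with probability tending to one.*

**Corollary 2.3.** *Let $d\to\infty$ with $d=n^{o(1)}$, assume (A3), and write $\lambda_n=\log d-3\log\log d+x_n$. If $x_n\to\infty$, the ACI is asymptotically valid along every sequence satisfying (A1) and (A2). If $x_n\to-\infty$, its coverage in the null trial tends to zero.*

In particular, under these conditions, $\lambda_n=\log\log n$ is valid when $d\ll\log n\,(\log\log n)^3$. It can give limiting coverage zero when $d\gg\log n\,(\log\log n)^3$. The choice $\lambda_n=\log n$ is valid throughout.

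**Remark 2.4.** Laber et al. (2011, Section 4.1) motivate their threshold by the largest value of $\hat T(h)$ over null directions. When $\beta^*_{2,1}=0$ this value is approximately $\chi^2_d$, so avoiding all false rejections would require $\lambda_n$ of order $d$. Theorem 2.1 shows that a logarithmic threshold is enough.

**Remark 2.5.** The proof of Theorem 2.1 also gives a repair for any $\lambda_n\to\infty$ satisfying (A3). Validity is restored by moving each endpoint outward by $C_M\sqrt{\kappa_n/n}$, where $C_M$ depends only on $M$.

## 3 Comparing the ACI with the shortest valid interval

We now fix the dimension and consider local alternatives to $\beta^*_{2,1}=0$, the case singled out in the conjecture. Suppose that the second stage model is correct with unit error variance, that $A_2$ is randomized equally, and that $H_0$ contains $B_1$. Then $\psi_W=w(e_1+e_2)$ is uncorrelated with $\psi_1$ and has variance at least $Pw^2$. After $c$ and $H$ are rescaled, Theorem 2.1 of Laber et al. (2011) leads to the following Gaussian experiment. The results of this section are statements about that experiment.

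A *design* is a law of $(w,H)$ with $\dim H\le d$, $PHH^\top=I$ and $Pw^2\le1$. The design is known. We observe
$$Z_0=\theta+W,\qquad Z=\gamma+\xi,\qquad (W,\xi)\sim N(0,I),$$
and the target is $\theta+f(\gamma)$, where $f(\gamma)=Pw|H^\top\gamma|$. The Q-learning estimator is $Z_0+f(Z)$.

Let $S(v)=\sup_g\{f(g+v)-f(g)\}$. Since $f$ is even, the corresponding infimum is $-S(v)$. With a diverging threshold, the ACI therefore becomes $Z_0+f(Z)\pm q_\alpha$, where $q_\alpha$ is the $1-\alpha/2$ quantile of $W+S(\xi)$.

Call an interval *valid* if its coverage is at least $1-\alpha$ for all $(\theta,\gamma)$. Let $\ell_\alpha$ be the infimum, over valid intervals, of the largest expected length.

**Theorem 3.1** (Excess length). *With constants depending only on $\alpha$,*
$$\sup_{\text{designs with }w\ge0}\frac{2q_\alpha}{\ell_\alpha}\asymp d^{1/4},\qquad\qquad \sup_{\text{all designs}}\frac{2q_\alpha}{\ell_\alpha}\asymp d^{1/2}.$$
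*The same holds if $\ell_\alpha$ is defined by expected length at $(\theta,\gamma)=(0,0)$ alone.*

Nonnegative weights arise for mean outcomes, and signed weights for treatment contrasts. Both orders are attained by intervals of fixed length, so the saving holds at every local alternative. Read as a claim about all valid intervals in this experiment, the conjecture is therefore false. The next result shows that it is essentially correct for intervals built from bounds that are free of the local parameter.

**Theorem 3.2** (Other estimators and other bounds). *Fix a design. Let $T,L,U$ be measurable functions such that*
$$L(e,v)\le T(\theta+e,\gamma+v)-\theta-f(\gamma)\le U(e,v)\quad\text{for all }\theta,\gamma,e,v .$$
*Let $u$ be the $1-\alpha/2$ quantile of $U(W,\xi)$ and $l$ the $\alpha/2$ quantile of $L(W,\xi)$. Then $u-l\ge2q_{2\alpha}\ge2q_\alpha-C_\alpha$, where $C_\alpha$ depends only on $\alpha$.*

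Laber et al. (2011) argue that their bound is the tightest estimable one for the Q-learning estimator. Theorem 3.2 allows the estimator to change as well.

## 4 Discussion

The ACI can be far too long and still fail to cover. In the null trial, the upper bound with no rejections equals the estimation error exactly, so all the spare length lies on one side. False rejections lower the bootstrap upper bound, and their effects add up over the $d$ categories. This is a phenomenon of many tailoring variables. At $n=150$ and $\lambda_n=\log\log n$, the shift computed in Section S.2 is about $0.05\sqrt{d/2}$, which is small at the dimensions simulated by Laber et al.

Several questions remain. We have not found the critical threshold for more treatments or more stages. The shorter intervals of Theorem 3.1 use knowledge of the design. Finally, the design attaining $d^{1/2}$ has a covariate spread over many orders of magnitude, and we do not know the largest ratio when that spread is limited.

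# Supplement: Proofs

Write $\lambda=\lambda_n$, $\tau=\sqrt\lambda$ and $\epsilon=e^{-\lambda/2}\lambda^{-3/2}$, so that $\sqrt d\,\epsilon=\sqrt{\kappa_n}$. Let $\phi$ be the standard normal density, $\bar\Phi=1-\Phi$, and $a_-=\max(-a,0)$. The constant $C$ may change between occurrences. The symbols $o_P$ and $O_P$ refer to the joint law of the data, the bootstrap sample and any auxiliary variables.

## S.1 Validity above the threshold

Let $\Gamma=\operatorname{Cov}\psi_1$. Replacing $H$ by $\Gamma^{1/2}H$ leaves the ACI unchanged and preserves (A1) and (A2), with larger constants. We may therefore assume $\Gamma=I$. Put $u=H/\|H\|$, choosing any unit vector when $H=0$, and let $f(g)=Pw|H^\top g|$. Define
$$G(z,v)=PwD_H(z,v)1_{|u^\top(z+v)|>\tau}+\sup_gPwD_H(g,v)1_{|u^\top(z+v)|\le\tau}.$$

The natural way to bound the supremum from below is to take $g=\gamma$. That leaves a mean error of order $\sqrt d\,e^{-\lambda/4}$, up to powers of $\lambda$, and so requires $\lambda\approx2\log d$. We instead average over points far out along the rays through $\gamma+tV$, where $V$ is the bootstrap noise. The law of $t$ is chosen to cancel this error.

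*Proof of Theorem 2.1.* Lemma S.3 below provides $N(0,\Omega)$ vectors $(W,\xi)$ and $(W^*,V)$, the second independent of the first and of the data, such that
$$R_n=R+o_P(1),\qquad \mathcal U^{(b)}=W^*+G(\gamma+\xi,V)+o_P(1),\tag{2}$$
where $R=W+f(\gamma+\xi)-f(\gamma)$. Let $R^*=W^*+f(\gamma+V)-f(\gamma)$. It is independent of the data and has the same distribution function $F_n$ as $R$.

Since $\kappa_n\to0$, we have $\lambda\to\infty$. Let $\nu$ and $\Delta$ be as in Lemma S.1. For $t\in(0,1)$ and $s\to\infty$,
$$D_h(s(\gamma+tV),V)\to h^\top V\,\operatorname{sgn}\{h^\top(\gamma+tV)\}.$$
For given $h$ and $V$, this fails for at most one $t$. Also $|D_h(g,V)|\le|h^\top V|$. The supremum in $G$ is at least its average over $g=s(\gamma+tV)$ with $t\sim\nu$. As $\nu$ has a density, dominated convergence gives
$$W^*+G(\gamma+\xi,V)\ge R^*+E_n,\qquad E_n=Pw\|H\|\Delta(u^\top\gamma,u^\top\xi,u^\top V).$$
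By Lemma S.1 and (A2),
$$|\mathbb EE_n|\le C\epsilon\,P|w|\|H\|\le CM\sqrt{\kappa_n}.$$
By Lemmas S.1 and S.2, $\operatorname{Var}E_n\le CM^2e^{-\lambda/8}$. Hence $\mathcal U^{(b)}\ge R^*-o_P(1)$.

Fix a small $\eta>0$. By Markov's inequality, with probability tending to one, the conditional probability given the data of $\{\mathcal U^{(b)}<R^*-\eta\}$ is at most $\eta$. On that event $1-\alpha/2\le F_n(\hat u+\eta)+\eta$, so
$$\hat u\ge F_n^{-1}(1-\alpha/2-\eta)-\eta.$$
Given $\xi$, the variable $W$ is normal with variance at least $1/M$. Thus $F_n$ has a density bounded by $\sqrt M$, and
$$\Pr(R_n>\hat u)\le\alpha/2+\eta+2\eta\sqrt M+o(1).$$
Replacing $c$ by $-c$ gives the same bound for $\Pr(R_n<\hat l)$. Let $\eta\downarrow0$. ∎

**Lemma S.1.** *Let $x,v$ be independent standard normal variables. For $\mu\in\mathbb R$ put $z=\mu+x$ and $y=z+v$. For every sufficiently large $\lambda$ there is a probability measure $\nu$ on $(0,1)$, having a density and not depending on $\mu$, such that*
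$$\Delta(\mu,x,v)=(|y|-|z|)1_{|y|>\tau}+1_{|y|\le\tau}\,v\!\int\operatorname{sgn}(\mu+tv)\,d\nu(t)-(|\mu+v|-|\mu|)$$
*satisfies $\sup_\mu|\mathbb E\Delta|\le C\epsilon$ and $\sup_\mu\mathbb E\Delta^2\le Ce^{-\lambda/8}$, with $C$ absolute.*

*Proof.* Define
$$m(t)=2t\,\bar\Phi\big(\tau/\sqrt{2-t^2}\big),\qquad0\le t<\sqrt2 .$$
Differentiation and the bound $\bar\Phi(a)\le\phi(a)/a$ give
$$|m'(t)|\le Ce^{-\lambda/4}(\tau^{-1}+\tau t^2),\qquad 0\le t\le1.\tag{3}$$
For large $\lambda$, the function $t+m(t)$ is therefore increasing on $[0,1]$. It reaches $1$ at a point $t_0<1$ with $1-t_0=m(t_0)\le Ce^{-\lambda/4}\le1/\lambda$.

Let $\nu$ have distribution function $\min\{t+m(t),1\}$ on $[0,1]$. Its density is $1+\tilde m'$, where $\tilde m(t)=\min\{m(t),1-t\}$. Note that $\tilde m(0)=\tilde m(1)=0$.

By symmetry assume $\mu\ge0$. Since $|\mu+v|-|\mu|=v\int_0^1\operatorname{sgn}(\mu+tv)\,dt$, we have $\Delta=\Delta_1+\Delta_2$, where
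$$\Delta_1=\{|y|-|z|-|\mu+v|+|\mu|\}1_{|y|>\tau},\qquad\Delta_2=1_{|y|\le\tau}\,v\int_0^1\operatorname{sgn}(\mu+tv)\tilde m'(t)\,dt .$$

*The mean of $\Delta_1$.* Let $\sigma=\operatorname{sgn}y$. The identity $|a|=\sigma a+2(\sigma a)_-$ gives
$$\Delta_1=2\{(\sigma\mu)_--(\sigma z)_--(\sigma(\mu+v))_-\}1_{|y|>\tau}.\tag{4}$$
The last two terms have equal means, because $x$ and $v$ are exchangeable. Conditioning on $z$ yields
$$\mathbb E\Delta_1=r(\mu)-4\int_0^\infty a\{\phi(a+\mu)+\phi(a-\mu)\}\bar\Phi(\tau+a)\,da,\qquad r(\mu)=2\mu\bar\Phi\Big(\frac{\tau+\mu}{\sqrt2}\Big).\tag{5}$$
As $\bar\Phi(\tau+a)\le\phi(\tau)e^{-\tau a}/\tau$, the integral is $O(\epsilon)$ uniformly in $\mu$.

*A representation of $r$.* Let $T_a$ be the time at which standard Brownian motion first reaches $a$. Then $\Pr(T_a\le s)=2\bar\Phi(a/\sqrt s)$, and $T_{\tau+\mu}$ is distributed as the sum of independent copies of $T_\tau$ and $T_\mu$. For $\mu>0$, the density of $\sqrt{T_\mu}$ is $2\mu t^{-2}\phi(\mu/t)$. Therefore
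$$r(\mu)=\mu\Pr(T_{\tau+\mu}\le2)=\int_0^{\sqrt2}m(t)\,2\mu^2t^{-3}\phi(\mu/t)\,dt=\int_0^{\sqrt2}m(t)\,\partial_t\{2\phi(\mu/t)\}\,dt .$$
The identity is trivial at $\mu=0$.

By convexity, $1/(2-t^2)\ge1+2(t-1)$. Hence $m(t)\le C\tau^{-1}e^{-\lambda/2}e^{-\lambda(t-1)}$, and $\int_{t_0}^{\sqrt2}m=O(\epsilon)$. For $t\ge1/2$ we have $|\partial_t\phi(\mu/t)|\le C$ uniformly in $\mu$. We may thus replace $m$ by $\tilde m1_{[0,1]}$ at a cost of $O(\epsilon)$. Integration by parts then gives
$$\int_0^12\phi(\mu/t)\tilde m'(t)\,dt=-r(\mu)+O(\epsilon).\tag{6}$$

*The mean of $\Delta_2$.* We have $\mathbb E\,v\operatorname{sgn}(\mu+tv)=2\phi(\mu/t)$ and $\int_0^1\tilde m'=0$. It follows that $\mathbb E\Delta_2$ equals the left side of (6) minus
$$\int_0^1\mathbb E\big[v\{\operatorname{sgn}(\mu+tv)-\sigma\}1_{|y|>\tau}\big]\tilde m'(t)\,dt.\tag{7}$$
If $|y|>\tau$ and $\operatorname{sgn}(\mu+tv)\neq\sigma$, then $|x+(1-t)v|=|y-(\mu+tv)|>\tau$. The variable $x+(1-t)v$ is centered normal with variance at most $2-t$. Conditioning on it shows that the expectation in (7) has absolute value at most
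$$2\,\mathbb E|v|1_{|x+(1-t)v|>\tau}\le Ce^{-\lambda/(4-2t)}\le Ce^{-\lambda/4-\lambda t/8}.$$
By (3), the integral over $(0,t_0)$ is at most $Ce^{-\lambda/2}(\tau^{-1}\lambda^{-1}+\tau\lambda^{-3})=O(\epsilon)$. On $(t_0,1)$ we have $|\tilde m'|=1$, and the integral is at most $Ce^{-\lambda/2-\lambda/16}=O(\epsilon)$.

Thus $\mathbb E\Delta_2=-r(\mu)+O(\epsilon)$. With (5), this proves the first claim.

*The second moment.* The triangle inequality gives $|\Delta_1|\le2|v|$. By (4), $\Delta_1$ vanishes unless one of $|x+v|,|v|,|x|$ exceeds $\tau$. This event has probability at most $Ce^{-\lambda/4}$, so $\mathbb E\Delta_1^2\le Ce^{-\lambda/8}$ by Cauchy–Schwarz. Finally, $|\Delta_2|\le|v|\int_0^1|\tilde m'|\le C\tau e^{-\lambda/4}|v|$. ∎

**Lemma S.2.** *Let $\xi,V$ be independent $N(0,I_d)$ vectors, and suppose $Pw^2\le M$ and $\|PHH^\top\|\le M$. Let $\Delta_h(x,v)$ be jointly measurable, with second moment at most $s^2$ under $N(0,I_2)$ for every $h$. Then*
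$$\operatorname{Var}\{Pw\|H\|\Delta_H(u^\top\xi,u^\top V)\}\le M^2s^2 .$$

*Proof.* Let $a_j(h)$, $j\in\mathbb N_0^2$, be the coefficients of $\Delta_h$ in the orthonormal Hermite basis. By Mehler's formula, the terms belonging to $h$ and $h'$ have covariance $\sum_{j\ne0}a_j(h)a_j(h')(u^\top u')^{|j|}$. The variance in question therefore equals
$$\sum_{j\neq0}\big\|P\,w\,a_j(H)\,H\otimes u^{\otimes(|j|-1)}\big\|^2,$$
in the Euclidean norm on tensors.

Let $A$ be a unit tensor of order $|j|$, regarded as a linear map on $\mathbb R^d$ through its first index. Then $|\langle A,H\otimes u^{\otimes(|j|-1)}\rangle|\le\|AH\|$ and $P\|AH\|^2\le M$. By Cauchy–Schwarz, the $j$th summand is at most $M\,Pw^2a_j(H)^2$. Sum over $j$. ∎

**Lemma S.3.** *Assume (A1)–(A3) and $\Gamma=I$. On an enlarged probability space there are $N(0,\Omega)$ vectors $(W,\xi)$ and $(W^*,V)$, the second independent of the first and of the data, for which (2) holds. The same expansion holds for $\mathcal L^{(b)}$ with an infimum in $G$.*

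*Proof.* Call a quantity *negligible* if it is $O_P(n^{-a})$ for some $a>0$. Factors of size $n^{o(1)}$ preserve this property.

*Linearization.* By (A1) and Chebyshev's inequality, the sample and bootstrap versions of $\Sigma_t$, $\Sigma_t^{-1}$, $\beta_t^*$ and $\Gamma$ lie within $O_P(n^{-1/2+o(1)})$ of their population values. For $\beta_1^*$ we use that the first stage response is Lipschitz in $\beta_2$. The fitted residuals are then uniformly within $O_P(n^{-1/2+o(1)})$ of $e_1,e_2$. The normal equations give, up to negligible terms,
$$(\mathbb W_n,\mathbb V_n)=\sqrt n(\mathbb P_n-P)\psi,\qquad(\mathbb W_n^{(b)},\mathbb V_n^{(b)})=\sqrt n(\mathbb P^{(b)}_n-\mathbb P_n)\psi .$$

*Coupling.* Zhai (2018, Theorem 1.1) proves the following. If $X_1,\dots,X_n$ are i.i.d. centered vectors in $\mathbb R^k$ with $\|X_i\|\le K$, then $n^{-1/2}\sum X_i$ is within quadratic Wasserstein distance $5\sqrt kK(1+\log n)/\sqrt n$ of the centered normal law with the same covariance.

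Applying this under $P$ gives $(W,\xi)$ at negligible distance from $(\mathbb W_n,\mathbb V_n)$. Apply it again to the bootstrap sum, conditionally on the data and $(W,\xi)$. The empirical covariance of $\psi$ differs negligibly from $\Omega$. We obtain $(W^*,V)$ at negligible distance from $(\mathbb W_n^{(b)},\mathbb V_n^{(b)})$, with conditional law exactly $N(0,\Omega)$. This gives the stated independence.

*Empirical measures.* Since $|D_h(g,v)|\le\|h\|\|v\|$, replacing estimated weights by $w$ has a negligible effect, uniformly in $g$. Consider the functions
$$(w,h)\mapsto wD_h(g,v)1_{h^\top Qh\le0},$$
indexed by $g\in\mathbb R^d$, $\|v\|\le1$ and symmetric matrices $Q$. They are bounded by $n^{o(1)}$. Each subgraph is a fixed Boolean combination of sign conditions on functions from vector spaces of dimension $O(d^2)$. The class is therefore VC-subgraph with index $O(d^2)$.

A class with index $k$ and constant envelope $K$ has expected uniform deviation at most $CK\sqrt{k/n}$ (van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1). This applies to $\mathbb P_n-P$ and, conditionally, to $\mathbb P_n^{(b)}-\mathbb P_n$. Taking $Q=0$ and subtracting covers the complementary indicators. Since $D_h$ is positively homogeneous in $(g,v)$ and $\|\mathbb V_n\|+\|\mathbb V_n^{(b)}\|=O_P(\sqrt d)$, both empirical measures may be replaced by $P$.

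*The pretest.* The function $D_h$ is $2\|h\|$-Lipschitz in each argument, so inside it we may replace $\mathbb V_n,\mathbb V_n^{(b)}$ by $\xi,V$. The bootstrap pretest accepts when
$$|u^\top(\gamma+\mathbb V_n+\mathbb V^{(b)}_n)|\le\tau(u^\top\hat\Gamma^{(b)}u)^{1/2}.$$
Recall that $\tau\le n^{1/4}$. For some $a>0$, with probability tending to one, this condition agrees with $|u^\top(\gamma+\xi+V)|\le\tau$ for all $u$ except those satisfying $\big||u^\top(\gamma+\xi+V)|-\tau\big|\le n^{-a}$. Each fixed $u$ is exceptional with probability $O(n^{-a})$. By Fubini's theorem, the exceptional patients have negligible $P$-measure. Their contribution is negligible uniformly in $g$. ∎

## S.2 Failure below the threshold

*Proof of Theorem 2.2.* In the null trial, $\Sigma_1$ and $\Sigma_2$ are identity matrices, all coefficients vanish, and $w=A_1$. Also $\psi_W=A_1(Y_1+Y_2)$ and $\psi_1=A_2HY_2$. Hence $\Omega=\operatorname{diag}(2,I_d)$, and (A1) and (A2) hold.

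Here $\gamma=0$ and $f(g)=(2d)^{-1/2}\sum_j|g_j|$. By the central limit theorem, both $R-\sqrt{d/\pi}$ and $R^*-\sqrt{d/\pi}$ converge in law to $N(0,s^2)$, where
$$s^2=2+\tfrac12(1-2/\pi)=\tfrac12(5-2/\pi).$$
By the triangle inequality, the supremum in $G$ is attained at $g=0$. So (2) gives
$$\mathcal U^{(b)}=R^*-\frac1{\sqrt{2d}}\sum_{j=1}^dN_j+o_P(1),\qquad N_j=(|\xi_j|+|V_j|-|\xi_j+V_j|)1_{|\xi_j+V_j|>\tau}.$$
The $N_j$ are independent copies of $-\Delta_1$ at $\mu=0$. Identity (5) holds for every $\lambda$, and it shows that
$$\delta(\lambda):=\mathbb EN_j=8\int_0^\infty a\phi(a)\bar\Phi(\tau+a)\,da .$$
Substituting $a=b/\tau$ and using dominated convergence gives
$$\delta(\lambda)\sim8\phi(0)\phi(\tau)/\tau^3=4\epsilon/\pi\qquad(\lambda\to\infty).$$
By continuity and positivity, $\delta(\lambda)/\epsilon$ is bounded away from zero on $\lambda\ge1$. The mean downward shift of $\mathcal U^{(b)}$ is $\zeta_n=\sqrt{d/2}\,\delta(\lambda)$.

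Suppose $\kappa=\infty$. Then $\zeta_n\to\infty$. Since $0\le N_j\le2|V_j|$, we have $\mathcal U^{(b)}=\sqrt{d/\pi}-\zeta_n+O_P(1)$. By Markov's inequality, the conditional quantile $\hat u$ has the same expansion. But $R_n=\sqrt{d/\pi}+O_P(1)$. The left endpoint $(R_n-\hat u)/\sqrt n$ is thus positive with probability tending to one.

Suppose $\kappa<\infty$. Then $\lambda\to\infty$, so $\mathbb EN_j^2\to0$ and $\zeta_n\to\zeta=2\sqrt{2\kappa}/\pi$. Hence $\mathcal U^{(b)}=R^*-\zeta+o_P(1)$. As $R^*$ is independent of the data,
$$\hat u-\sqrt{d/\pi}\to sz_{1-\alpha/2}-\zeta\quad\text{in probability.}$$
For the lower bound the infimum is attained at $g=-V$, and a vanishing fraction of coordinates is rejected. So $\hat l/\sqrt d\to-1/\sqrt\pi$ in probability, and $\Pr(R_n<\hat l)\to0$. The coverage therefore tends to $\Phi(z_{1-\alpha/2}-\zeta/s)$, and $\zeta/s=4\sqrt{\kappa/(5\pi^2-2\pi)}$. ∎

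*Proof of Corollary 2.3.* We have $\log\kappa_n=\log d-(\lambda_n+3\log\lambda_n)$. On $[1,\infty)$ the function $\lambda+3\log\lambda$ has slope at least one. At $\log d-3\log\log d$ it equals $\log d+o(1)$. Thus $x_n\to\pm\infty$ implies $\log\kappa_n\to\mp\infty$. Apply Theorems 2.1 and 2.2. ∎

## S.3 Results on length

In this section, constants may depend on $\alpha$. By Cauchy–Schwarz, $f$ is $1$-Lipschitz, and hence so is $S$. Both are positively homogeneous. The Gaussian Poincaré inequality gives $\operatorname{Var}\{W+S(\xi)\}\le2$, so by Chebyshev's inequality
$$|q_\alpha-\mathbb ES(\xi)|\le C,\qquad 0\le\mathbb ES(\xi)\le\sqrt d.\tag{8}$$

*Proof of Theorem 3.1.* We bound expected length from below at $(0,0)$, and we construct valid intervals of fixed length. This treats both definitions of $\ell_\alpha$.

*Upper bounds on the ratio.* Put $t=(1-2\alpha)/4$. Suppose a prior makes the target at least $a>0$ with probability at least $1-t$. Suppose also that the resulting law of the data is within total variation $t$ of the law at $(0,0)$. Then at $(0,0)$ a valid interval contains both zero and a point of $[a,\infty)$ with probability at least $1-2\alpha-2t=2t$. Its expected length there is at least $2ta$.

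The point mass at $(\theta,\gamma)=(t,0)$ gives $\ell_\alpha\ge2t^2$. With (8), the ratio is at most $C\sqrt d$ for every design.

If $w\ge0$, then $f$ is a seminorm and $S=f$. Take $\theta=0$ and $\gamma\sim N(0,\sigma^2I)$ with $\sigma^2=t/\sqrt d$, the usual prior in signal detection. The Kullback–Leibler divergence is at most $d\sigma^4/4$, so the total variation is at most $t$. By homogeneity and Chebyshev's inequality, $f(\gamma)\ge\sigma\{\mathbb ES(\xi)-t^{-1/2}\}$ with probability at least $1-t$. Together with $\ell_\alpha\ge2t^2$, this gives
$$\ell_\alpha\ge C^{-1}d^{-1/4}\{1+\mathbb ES(\xi)\}.$$
By (8), the ratio is at most $Cd^{1/4}$.

The ACI is itself valid, so the ratio is always at least one. It remains to give examples for large $d$.

*Nonnegative weights.* Take $w=1$ and $H\sim N(0,I_d)$. Then $f(\gamma)=\sqrt{2/\pi}\|\gamma\|$, and $q_\alpha\asymp\sqrt d$ by (8). The standard estimator of the norm satisfies
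$$\Big|\sqrt{(\|Z\|^2-d)_+}-\|\gamma\|\Big|\le\frac{2|\gamma^\top\xi|}{\|\gamma\|}+\big|\|\xi\|^2-d\big|^{1/2},$$
where the first term is omitted at $\gamma=0$. The right side has mean at most $Cd^{1/4}$. Markov's inequality gives a valid interval of length $Cd^{1/4}$.

*Signed weights.* We use a function whose slope changes by a fixed amount overall but very little at any one scale, in the spirit of Zygmund (1945).

Let $k=\lfloor d/2\rfloor$. Let $a_i=a2^{-i}$ for $i=1,\dots,d$, with $a>0$ chosen so that $\sum a_i^2=d$. Take $A_1$, $I$ and $J$ independent and uniform on $\{-1,1\}$, $\{1,\dots,d\}$ and $\{1,\dots,k\}$ respectively. Set
$$w=A_1,\qquad H=\sqrt k\,\mathbf e_J\otimes(1,A_1a_I)^\top\in\mathbb R^{2k}.$$
Then $PHH^\top$ is the identity. Writing $\gamma$ as $k$ pairs $\gamma_j$, we have
$$f(\gamma)=\frac1{\sqrt k}\sum_{j=1}^kf_0(\gamma_j),\qquad f_0(x,y)=\frac1{2d}\sum_{i=1}^d(|x+a_iy|-|x-a_iy|).$$
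When $|x|\le a_d|y|$, we have $f_0(x,y)=x\operatorname{sgn}y$. Choose each pair of $g$ to be $(0,\pm s)$ with $s$ large. This gives $S(v)\ge k^{-1/2}\sum_j|v_{j,1}|$, so $q_\alpha\asymp\sqrt d$.

We next bound the bias of $f(Z)$. For standard normal $N$, let
$$\rho(\mu)=\mathbb E|\mu+N|-|\mu|=2\{\phi(\mu)-|\mu|\bar\Phi(|\mu|)\}.$$
This function is $1$-Lipschitz, and $0\le\rho\le2\phi\le1$. With $s_i=(1+a_i^2)^{1/2}$, the bias of the plug-in estimator of $f_0(x,y)$ is
$$\frac1{2d}\sum_{i=1}^ds_i\Big\{\rho\Big(\frac{x+a_iy}{s_i}\Big)-\rho\Big(\frac{x-a_iy}{s_i}\Big)\Big\}.$$
We bound the absolute values of the summands in three groups.

1. Those with $a_i>1$ total at most $\sum2a_i\le4a_1\le4\sqrt d$.
2. Those with $a_i\le1$ and $a_i|y|\le1$ total at most $\sum2a_i|y|\le4$, by the Lipschitz property.
3. For the rest, $s_i\le\sqrt2$ and the numbers $a_iy$ are at least one apart. Since $\rho\le2\phi$, they total at most $C$.

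The bias for one pair is thus at most $C/\sqrt d$. So $f(Z)$ has bias at most $C\sqrt{k/d}\le C$ at every $\gamma$. Its variance is at most one, by the Poincaré inequality. Hence $Z_0+f(Z)\pm C$ is valid for a suitable $C$, and the ratio has order $\sqrt d$. ∎

*Proof of Theorem 3.2.* The observation $(0,z)$ arises from the parameter $(-e,z-v)$ with noise $(e,v)$. It also arises from $(e,z+v)$ with noise $(-e,-v)$. Therefore
$$T(0,z)+e-f(z-v)\le U(e,v),\qquad T(0,z)-e-f(z+v)\ge L(-e,-v).$$
Subtract and take the supremum over $z$ to obtain
$$U(e,v)-L(-e,-v)\ge2e+S(2v)=2\{e+S(v)\}.$$
The law of $(W,\xi)$ is symmetric. So with probability at least $1-\alpha$, both $U(W,\xi)\le u$ and $L(-W,-\xi)\ge l$. On that event $W+S(\xi)\le(u-l)/2$, which proves $u-l\ge2q_{2\alpha}$. The remaining inequality follows from (8), applied at $\alpha$ and at $2\alpha$. ∎
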